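# A short proof of the covariate shift risk bound for Markovian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trottner (2023) bounds the generalization risk of a Nadaraya–Watson estimator trained on a source and a target Markov chain, both having a pseudo spectral gap and a warm start. We give a short, self-contained proof that uses no concentration inequality. The Cauchy–Schwarz inequality controls the generating function of the number of visits to a ball, and one integration turns this into the risk bound. The constant becomes smaller and no minimal sample size is needed. The printed statement of the theorem requires a correction, because the last step of its proof replaces the integral of a product by the product of the integrals. We show that the resulting inequality is false in general, and we prove the corrected theorem with no additional assumptions.

## 1. Introduction

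A nonparametric regression problem $Y_i=f^*(X_i)+\xi_i$ is subject to *covariate shift* if the estimator is evaluated under a distribution different from that of the training covariates. For independent data and Hölder continuous $f^*$, Pathak, Ma and Wainwright [10] quantify the cost of this mismatch through the similarity measure
$$
\rho_h(\mu,\nu):=\int_{\mathcal X}\frac{\nu(dx)}{\mu(B(x,h))}.
$$

Trottner [12] carries their analysis over to covariates generated by two independent Markov chains with kernels $P,Q$ and invariant distributions $\pi^P,\pi^Q$. Let $\mu_n$ be the mixture of $\pi^P$ and $\pi^Q$ weighted by the sample sizes. The main result, [12, Theorem 4.1], asserts that for $(\beta,L)$-Hölder $f^*\in L^2(\pi^Q)$ the Nadaraya–Watson estimator with bandwidth $h$ satisfies
$$
\mathbb E\big[\|\hat f_n-f^*\|_{L^2(\pi^Q)}^2\big]\le L^2h^{2\beta}+\mathfrak C\,\frac{\pi^Q(|f^*|^2)+\sigma^2}{n}\,\rho_h(\mu_n,\pi^Q), \tag{1.1}
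$$
once each sample size is at least the inverse pseudo spectral gap of its chain. The constant $\mathfrak C$ is recalled in (2.2). The argument in [12] leads to the pointwise inequality
$$
\mathbb E\big[(\hat f_n(x)-f^*(x))^2\big]\le L^2h^{2\beta}+\mathfrak C\,\frac{|f^*(x)|^2+\sigma^2}{n\,\mu_n(B(x,h))},\qquad x\in\mathcal X, \tag{1.2}
$$
which is then integrated. Integration, however, gives
$$
\mathbb E\big[\|\hat f_n-f^*\|_{L^2(\pi^Q)}^2\big]\le L^2h^{2\beta}+\frac{\mathfrak C}{n}\int_{\mathcal X}\frac{|f^*(x)|^2+\sigma^2}{\mu_n(B(x,h))}\,\pi^Q(dx), \tag{1.3}
$$
and this integral does not factorize. In fact **(1.1) is false as printed**, already for independent data on two points (Appendix A). The theorem to be proved is therefore (1.2)–(1.3).

The only earlier proof we know is the one in [12]. It imports Paulin's Bernstein inequality [11, Theorem 3.4], which builds on the spectral perturbation method of Lezaud [9]. One application bounds the probability that a ball is empty. A second one, combined with a truncation at a tuned level, bounds a negative moment of the number of visits. The two estimates are then combined across the chains by separate arguments. Elementary Chernoff bounds for finite chains [3, 13] and more recent proofs of Bernstein-type inequalities [8, 14] are available, but they address only the imported ingredient.

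**Contribution and organization of the paper.** We prove (1.2) and (1.3) for all sample sizes and with a constant at most $\mathfrak C/9$. As in [12], the chains may be non-reversible, the initial densities need only lie in some $L^p$ with $p>1$, and both $\mathcal X$ and $f^*$ may be unbounded. We also show that (1.1) holds after adding an explicit tail term.

The simplification comes from never centering the number $N$ of covariates in a ball. The empty ball error and the noise error are both bounded by multiples of
$$
\frac1{1+N}=\int_0^1(1-s)^N\,ds .
$$
The integrand is a product of factors in $[0,1]$, one for each observation. Its expectation therefore factorizes over the two chains, and inconvenient observations can simply be dropped. What remains is a two-line operator norm estimate.

The tools are classical. The norm estimate is a weighted form of the hitting argument for expander walks, which goes back to Ajtai, Komlós and Szemerédi [1]; see also [4] and [7, Section 3]. Wagner [13] bounds norms of weighted transition operators by elementary means, and the passage to a $k$-step chain appears in [3, 11]. Computing negative moments from generating functions follows Chao and Strawderman [2]. The conditional bias–variance calculation is the usual one [5, Chapter 5], also used in [10, 12], and warm starts are treated by Hölder's inequality as in [6, 12]. Our contribution is the combination of these tools and the correction of the statement.

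Section 2 fixes the model. The proof consists of Lemma 3.1 in Section 3 and Theorem 4.1 in Section 4. Appendix A contains the counterexamples.

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a_+:=a\vee0$, $\pi(g):=\int g\,d\pi$, and $1/0:=\infty$. The closed ball of radius $h$ about $x$ is $B(x,h)$. The conjugate exponent of $p\in(1,\infty]$ is $\bar p\in[1,\infty)$. For $\beta\in(0,1]$, the class $\mathcal H(\beta,L)$ consists of all $f$ with $|f(x)-f(y)|\le L\,d(x,y)^\beta$.

## 2. Regression model under covariate shift

We work in the setting of [12, Section 2]. Let $X^P$ and $X^Q$ be independent Markov chains on a complete separable metric space $(\mathcal X,d)$. For $R\in\{P,Q\}$, the chain $X^R$ has kernel $R$, invariant distribution $\pi^R$, initial distribution $\mu^R\ll\pi^R$ and pseudo spectral gap $\gamma_R>0$, as defined in Section 3. The warm start condition is that, for some $p,q\in(1,\infty]$,
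$$
A_P:=\Big\|\frac{d\mu^P}{d\pi^P}\Big\|_{L^p(\pi^P)}<\infty,\qquad A_Q:=\Big\|\frac{d\mu^Q}{d\pi^Q}\Big\|_{L^q(\pi^Q)}<\infty .
$$
Both numbers are at least $1$. For $n=n_P+n_Q$ put
$$
(X_1,\dots,X_n):=(X^P_0,\dots,X^P_{n_P-1},X^Q_0,\dots,X^Q_{n_Q-1}),\qquad \mu_n:=\frac{n_P\pi^P+n_Q\pi^Q}{n}.
$$

The responses are $Y_i=f^*(X_i)+\xi_i$. With $\mathcal F$ the $\sigma$-algebra generated by both chains, we assume that for some $\sigma>0$ and all $i\ne j$,
$$
\mathbb E[\xi_i\mid\mathcal F]=0,\qquad \mathbb E[\xi_i\xi_j\mid\mathcal F]=0,\qquad \mathbb E[\xi_i^2\mid\mathcal F]\le\sigma^2. \tag{2.1}
$$
This holds under the noise assumptions of [12], which even make the $\xi_i$ conditionally independent given $\mathcal F$.

Finally, set $\tau:=(\bar p/\gamma_P)\vee(\bar q/\gamma_Q)$. The constant of [12] and ours are, respectively,
$$
\mathfrak C:=36\,A_PA_Q\,\tau\ \vee\ 336\Big(\frac{A_P\bar p}{\gamma_P}\vee\frac{A_Q\bar q}{\gamma_Q}\Big),\qquad \mathfrak c:=2\tau\big(1+\log(A_PA_Q)\big). \tag{2.2}
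$$
Since $1+\log a\le a$, we have $\mathfrak c\le\mathfrak C/18$.

## 3. Visit counts of Markov chains with pseudo spectral gap

Let $(Z_i)_{i\ge0}$ be a Markov chain with kernel $P$ and invariant distribution $\pi$, and write $\mathbb E^\mu$ for the expectation when $Z_0\sim\mu$. Let $\|\cdot\|$ denote both the norm of $L^2(\pi)$ and the associated operator norm, and let $\Pi g:=\pi(g)$. The pseudo spectral gap [11] is
$$
\gamma:=\max_{k\ge1}\frac{1-\varrho\big((P^*)^kP^k-\Pi\big)}{k}=\max_{k\ge1}\frac{1-\|P^k-\Pi\|^2}{k},
$$
where $\varrho$ is the spectral radius. The two expressions agree because $(P^*)^kP^k-\Pi=(P^k-\Pi)^*(P^k-\Pi)$.

Assume $\gamma>0$ and fix a maximizing $k$, so that $\|P^k-\Pi\|^2=1-k\gamma$. For real $g\in L^2(\pi)$, the decomposition $P^kg=\pi(g)+(P^k-\Pi)(g-\pi(g))$ is orthogonal, and $\|g-\pi(g)\|^2=\|g\|^2-\pi(g)^2$. Hence
$$
\|P^kg\|^2\le(1-k\gamma)\|g\|^2+k\gamma\,\pi(g)^2. \tag{3.1}
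$$

**Lemma 3.1.** *Let $B$ be a Borel set, $n\ge1$ and $N:=\sum_{i=0}^{n-1}\mathbf 1_B(Z_i)$. For every initial distribution $\mu\ll\pi$, every $p\in(1,\infty]$ and every $s\in(0,1)$,*
$$
\mathbb E^\mu\big[(1-s)^N\big]\le\Big\|\frac{d\mu}{d\pi}\Big\|_{L^p(\pi)}\exp\Big(-\frac{s\gamma\,n\pi(B)}{2\bar p}\Big).
$$

*Proof.* Put $w:=1-s\mathbf 1_B$ and $Kg:=P^k(wg)$. Since $0\le w\le1$, we have $\|wg\|\le\|g\|$, and Cauchy–Schwarz gives $\pi(wg)^2\le\pi(w^2)\|g\|^2\le(1-s\pi(B))\|g\|^2$. Applying (3.1) to $wg$ therefore yields
$$
\|Kg\|^2\le\big(1-k\gamma s\pi(B)\big)\|g\|^2\le e^{-k\gamma s\pi(B)}\|g\|^2 .
$$
In the product $(1-s)^N=\prod_{i=0}^{n-1}w(Z_i)$, keep only the $m:=\lceil n/k\rceil$ factors whose index is a multiple of $k$. By stationarity, the Markov property and $mk\ge n$,
$$
\mathbb E^\pi\big[(1-s)^N\big]\le\mathbb E^\pi\Big[\prod_{j=1}^{m}w(Z_{jk})\Big]=\pi(K^m1)\le\|K^m1\|\le e^{-s\gamma n\pi(B)/2}.
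$$
Finally, Hölder's inequality and $(1-s)^{\bar pN}\le(1-s)^N$ give
$$
\mathbb E^\mu\big[(1-s)^N\big]=\mathbb E^\pi\Big[\frac{d\mu}{d\pi}(Z_0)\,(1-s)^N\Big]\le\Big\|\frac{d\mu}{d\pi}\Big\|_{L^p(\pi)}\,\mathbb E^\pi\big[(1-s)^N\big]^{1/\bar p}.\qquad\square
$$

## 4. Risk analysis of the Nadaraya–Watson estimator

Fix $h>0$. The estimator $\hat f_n(x)$ is the average of those $Y_i$ for which $X_i\in B(x,h)$, and is $0$ if there are none.

**Theorem 4.1.** *Let $f^*\in\mathcal H(\beta,L)$ and $n_P,n_Q\ge1$.*

*(i) For every $x\in\mathcal X$,*
$$
\mathbb E\big[(\hat f_n(x)-f^*(x))^2\big]\le L^2h^{2\beta}+\mathfrak c\,\frac{|f^*(x)|^2\vee2\sigma^2}{n\,\mu_n(B(x,h))}.
$$
*In particular, (1.2) and (1.3) hold, even with $\mathfrak C$ replaced by $2\mathfrak c\le\mathfrak C/9$.*

*(ii) For every $t\ge2\sigma^2$,*
$$
\mathbb E\big[\|\hat f_n-f^*\|^2_{L^2(\pi^Q)}\big]\le L^2h^{2\beta}+\frac{\mathfrak c\,t}{n}\,\rho_h(\mu_n,\pi^Q)+\pi^Q\big((|f^*|^2-t)_+\big).
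$$

*Proof.* Fix $x\in\mathcal X$ and $t\ge2\sigma^2$. Let $B:=B(x,h)$ and $N:=\sum_{i=1}^n\mathbf 1_B(X_i)$. On $\{N=0\}$ the squared error at $x$ is $|f^*(x)|^2$. On $\{N\ge1\}$,
$$
\hat f_n(x)-f^*(x)=\frac1N\sum_{i:X_i\in B}\big(f^*(X_i)-f^*(x)\big)+\frac1N\sum_{i:X_i\in B}\xi_i .
$$
The first term is $\mathcal F$-measurable and at most $Lh^\beta$ in absolute value. By (2.1), the second has conditional mean zero and conditional variance at most $\sigma^2/N\le t/(1+N)$. So in both cases
$$
\mathbb E\big[(\hat f_n(x)-f^*(x))^2\mid\mathcal F\big]\le L^2h^{2\beta}+\frac{t}{1+N}+(|f^*(x)|^2-t)_+ . \tag{4.1}
$$

Put $A:=A_PA_Q$ and $\lambda:=n\mu_n(B)/(2\tau)$. The chains are independent, so Lemma 3.1 gives $\mathbb E[(1-s)^N]\le Ae^{-\lambda s}$. Consequently,
$$
\mathbb E\Big[\frac1{1+N}\Big]=\int_0^1\mathbb E\big[(1-s)^N\big]\,ds\le\int_0^\infty\big(1\wedge Ae^{-\lambda s}\big)\,ds=\frac{1+\log A}{\lambda}=\frac{\mathfrak c}{n\mu_n(B)}. \tag{4.2}
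$$
Take expectations in (4.1) and insert (4.2). The choice $t=|f^*(x)|^2\vee2\sigma^2$ gives the pointwise bound in (i), and Tonelli's theorem then gives (1.3). Integrating against $\pi^Q$ with $t$ fixed gives (ii). $\square$

Part (ii) shows how much of the product form (1.1) can be kept.

**Corollary 4.2.** *Let $f^*\in\mathcal H(\beta,L)\cap L^2(\pi^Q)$ and $v:=\pi^Q(|f^*|^2)+\sigma^2$. For all $n_P,n_Q\ge1$, the following hold.*

*(a) Inequality (1.1) is true after adding $\pi^Q\big((|f^*|^2-18v)_+\big)$ to its right-hand side. In particular, it is true as printed if $|f^*|^2\le18v$ holds $\pi^Q$-almost everywhere.*

*(b) Inequality (1.1) is true with $\mathfrak Cv$ replaced by $\mathfrak c\,\big(\|f^*\|_{L^\infty(\pi^Q)}^2\vee2\sigma^2\big)$.*

*(c) If $\mathcal X$ has diameter $D<\infty$, then (1.1) is true with $\mathfrak Cv$ replaced by $2\mathfrak c\,(v+L^2D^{2\beta})$.*

*Proof.* Apply Theorem 4.1(ii). For (a), take $t=18v$ and use $18\mathfrak c\le\mathfrak C$. For (b), take $t=\|f^*\|^2_{L^\infty(\pi^Q)}\vee2\sigma^2$, there being nothing to prove if this is infinite. For (c), integrate $|f^*(x)|^2\le2|f^*(y)|^2+2L^2D^{2\beta}$ against $\pi^Q(dy)$. This shows that $|f^*|^2\le t$ for $t=2(v+L^2D^{2\beta})$. $\square$

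*Remark 4.3.* The explicit rates in [12, Section 5] concern bounded state spaces. By (c), the correction affects only their constants.

## Appendix A. Counterexamples to the product form

In both examples $n$ is even, $n_P=n_Q=n/2$, and each chain is an i.i.d. sequence drawn from its invariant distribution. Thus $\gamma_P=\gamma_Q=A_P=A_Q=1$, and $p=q=\infty$ gives $\mathfrak C=336$. The state space is a set of integers with the usual distance, and $h=1/n$, so balls are singletons. We take $f^*(x)=x$, which lies in $\mathcal H(1,1)$, and i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of the covariates. Since $\hat f_n$ vanishes at unobserved states,
$$
\mathbb E\big[\|\hat f_n-f^*\|^2_{L^2(\pi^Q)}\big]\ge\sum_{j\in\mathcal X}j^2\,\pi^Q(\{j\})\,\mathbb P\big(j\notin\{X_1,\dots,X_n\}\big). \tag{A.1}
$$
Both examples satisfy all hypotheses of [12, Theorem 4.1].

*Example A.1 (Two states).* Let $\mathcal X=\{0,1\}$, $\pi^P(\{1\})=\pi^Q(\{1\})=1/(2n)$ and $\sigma^2=1/n$. By a union bound, the state $1$ is unobserved with probability at least $1/2$. So (A.1) shows that the risk is at least $1/(4n)$. On the other hand $\rho_h(\mu_n,\pi^Q)=2$, and the right-hand side of (1.1) equals
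$$
\frac1{n^2}+336\cdot\frac{3}{2n}\cdot\frac2n=\frac{1009}{n^2}.
$$
Hence (1.1) fails for $n>4036$.

The failure also occurs in a model that does not depend on $n$, and there it affects the rate.

*Example A.2 (A fixed model).* Let $\mathcal X=\{1,2,\dots\}$, $\sigma=1$, $\pi^P(\{j\})=aj^{-2}$ and $\pi^Q(\{j\})=bj^{-4}$, with normalizing constants $a,b\in(0,1)$. Then $f^*\in L^2(\pi^Q)$. Since $\mu_n\ge\pi^P/2$,
$$
\rho_h(\mu_n,\pi^Q)\le\frac{2b}{a}\sum_{j\ge1}j^{-2}<\infty,
$$
so the right-hand side of (1.1) is $O(n^{-1})$. Each state $j\ge J:=\lceil\sqrt{2n}\,\rceil$ is observed with probability at most $nj^{-2}\le1/2$. By (A.1), the risk is at least
$$
\frac b2\sum_{j\ge J}j^{-2}\ge\frac{b}{2J},
$$
which is of order $n^{-1/2}$. Thus (1.1) cannot be repaired by replacing $\mathfrak C$ with any constant independent of $n$.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi. Deterministic simulation in LOGSPACE. *Proc. STOC*, 1987.

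[2] M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *J. Amer. Statist. Assoc.* 67, 1972.

[3] K.-M. Chung, H. Lam, Z. Liu and M. Mitzenmacher. Chernoff–Hoeffding bounds for Markov chains: generalized and simplified. arXiv:1201.0559, 2012.

[4] O. Goldreich, R. Impagliazzo, L. Levin, R. Venkatesan and D. Zuckerman. Security preserving amplification of hardness. *Proc. FOCS*, 1990.

[5] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[6] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22(139), 2021.

[7] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[8] D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930, 2024.

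[9] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8, 1998.

[10] R. Pathak, C. Ma and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *Proc. ICML*, 2022.

[11] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20(79), 2015. Corrected version: arXiv:1212.2015.

[12] L. Trottner. Covariate shift in nonparametric regression with Markovian design. arXiv:2307.08517, 2023.

[13] R. Wagner. Tail estimates for sums of variables sampled by a random walk. *Combin. Probab. Comput.* 17, 2008.

[14] J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.
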